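# Short Proofs for Protective Microbribery and Iterative Consensus Rules in Group Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Junker proved that group microbribery is NP-complete for the consensus-start-respecting and liberal-start-respecting rules even on protective instances, where all constructive targets are socially qualified from the outset. We give a shorter proof. It needs no variable gadgets, only two auxiliary individuals in total. It also shows that the problem is W[2]-hard with respect to the budget when there is a single destructive target.

The same method handles most of the hard cases in Junker's classification of control and bribery for three iterative consensus rules. We reprove this whole classification, including its running times, and replace two reductions that fail as originally stated.

## 1 Introduction

In Group Identification, the members of a society state which of them they regard as qualified, and a *social rule* turns these opinions into a set of *socially qualified* individuals. An attacker wants the outcome to contain a set $A^+$ and to avoid a set $A^-$. To this end, the attacker may add, delete or bribe individuals, or pay for changes to single opinions. The last option is called *microbribery*.

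### 1.1 Related work

The model goes back to Kasher and Rubinstein [9]. For the consensus-start-respecting (CSR) and liberal-start-respecting (LSR) rules, see Dimitrov et al. [2]. The complexity of control and bribery was first studied by Yang and Dimitrov [10] and Erdélyi et al. [4]. Boehmer et al. [1] proved constructive microbribery NP-hard for CSR and LSR using Set Cover, and Erdélyi and Yang [5] obtained NP-hardness independently.

Junker [7, Theorem 1] showed that hardness survives on *protective* instances, where $A^+$ only has to be kept socially qualified while $A^-$ is removed. That proof is the only one we know of. It starts from CNF-SAT, builds a gadget of six individuals for each variable, and determines all cheapest ways to bribe a gadget. The same thesis classifies attacks on three iterative consensus rules [7, Table 3].

### 1.2 Our contributions

Our main result is a short proof of [7, Theorem 1]. We encode Set Cover, as Boehmer et al. do in the constructive case, and let a single destructive target initially support all elements. Once this support is cut, the attacker has to pay for a cover. The analysis never asks what an optimal attack looks like. It only records whose incoming qualifications were changed.

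Since [7] does not single out one main theorem, we also reprove its most extensive result, the classification in its Table 3. Section 6 replaces more than thirty pages of [7]. It reuses several constructions from there, which we credit where they appear, but it relies on none of the results of [7]. We do not revisit the results on deleting individuals in [7, Section 6].

### 1.3 Organisation

Sections 2 to 4 contain the definitions. Section 5 proves the main result, and Section 6 treats the iterative consensus rules.

## 2 Basic definitions and notation

### 2.1 NP-complete problems

We use the hardness of three problems.

- **Set Cover.** Given a set $X$, a family $\mathcal F$ of subsets of $X$ and an integer $k\ge1$, is $X$ the union of at most $k$ members of $\mathcal F$? This is NP-complete [8] and W[2]-hard with respect to $k$ [3]. Excluding trivial instances, we assume that $\bigcup\mathcal F=X$ and $|X|,|\mathcal F|>k$.
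- **Vertex Cover.** Given a graph and an integer $k$, is there a set of at most $k$ vertices that meets every edge? This is NP-complete [8].
- **Set Splitting.** Given a set $S$ and a nonempty family $E$ of subsets of $S$, is there a partition $S=S_0\cup S_1$ such that every $e\in E$ meets both parts? This is NP-complete [6, Problem SP4].

In our reductions, the elements, sets, vertices and edges themselves serve as individuals.

### 2.2 Group Identification notation

Let $N$ be a set of $n$ individuals. A *profile* is a map $\varphi:N\times N\to\{-1,1\}$. We say that $a$ *qualifies* $b$ if $\varphi(a,b)=1$. Otherwise $a$ *disqualifies*, or *vetoes*, $b$. A *source* is an individual who is vetoed by nobody, not even by themselves.

## 3 Social rules

The rule $f^{\rm CSR}$ starts with the sources, and $f^{\rm LSR}$ starts with the individuals who qualify themselves. Both rules then repeatedly admit anyone who is qualified by an admitted individual. Under either rule, all starting individuals qualify themselves.

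The iterative consensus rules proceed in *rounds*. Round $Q_0$ is the set of sources. For $i\ge1$, round $Q_i$ consists of the individuals who belong to no earlier round and are vetoed neither by themselves nor by a member of $Q_{i-1}$.

- $f^{\rm IC}$ returns the union of the rounds that precede the first empty round.
- $f^{\rm 2IC}$ returns $Q_0\cup Q_1$ if $Q_0\neq\emptyset$, and $\emptyset$ otherwise.
- $f^{\rm 2LIC}$ always returns $Q_0\cup Q_1$.

The last two are the *2-stage* rules.

## 4 Problem definitions

An instance consists of $N$, $\varphi$, disjoint target sets $A^+,A^-\subseteq N$ and a budget $\ell$. The question is whether an attack of cost at most $\ell$ makes all of $A^+$ and none of $A^-$ socially qualified. There are four kinds of attack.

- **Adding individuals (GCAI).** Only a given set $T\supseteq A^+\cup A^-$ takes part initially. Each further participant costs 1.
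- **Deleting individuals (GCDI).** Individuals outside $A^+\cup A^-$ can be removed at cost 1 each.
- **Bribery (GB).** Rewriting all opinions of one individual costs 1.
- **Microbribery (GMB).** Changing one entry of $\varphi$ costs 1.

In the *priced* versions of GB and GMB, positive integer costs are part of the input. The prefixes C, D and E denote the *constructive* ($A^-=\emptyset$), *destructive* ($A^+=\emptyset$) and *exact* objectives. In the exact case, every initial participant is a target.

All these problems are in NP, since the rules can be evaluated in polynomial time. Hardness of an unpriced problem carries over to its priced version. All constructions below take polynomial time.

## 5 A short proof for protective group microbribery

A microbribery *touches* an individual $b$ if it changes some entry $\varphi(\cdot,b)$. Each change touches exactly one individual.

**Theorem 1.** *For $f\in\{f^{\rm CSR},f^{\rm LSR}\}$, the problem $f$-GMB is NP-complete and W[2]-hard with respect to $\ell$, even if $\emptyset\ne A^+\subseteq f(N,\varphi)$ and $|A^-|=1$.*

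**Proof.** Let $(X,\mathcal F,k)$ be a Set Cover instance, and let $N=X\cup\mathcal F\cup\{r,d\}$. The only qualifications are these:

- Everyone, including $r$, qualifies $r$.
- The individual $r$ qualifies $d$, and $d$ qualifies every $x\in X$.
- Each $F\in\mathcal F$ qualifies its elements.

Put $A^+=X\cup\{r\}$, $A^-=\{d\}$ and $\ell=k+1$. Both rules start with $\{r\}$ and return $X\cup\{r,d\}$, so the instance is protective.

($\Rightarrow$) Given a cover $\mathcal C$ of size at most $k$, let $r$ disqualify $d$ and qualify the members of $\mathcal C$. After these at most $k+1$ changes, the outcome is $\{r\}\cup\mathcal C\cup X$.

($\Leftarrow$) A successful attack keeps $r$ and removes $d$, so it changes $\varphi(r,d)$. It therefore touches at most $k$ members of $X\cup\mathcal F$.

For each $x\in X$, it must touch a member of
$$B_x=\{x\}\cup\{F\in\mathcal F:x\in F\}.$$
Otherwise, nobody in $B_x$ qualifies themselves after the attack, so nobody in $B_x$ is a starting individual. Moreover, the only outsider who qualifies a member of $B_x$ is $d$, who is never admitted. Hence nobody in $B_x$ is admitted, contradicting $x\in A^+$.

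Now take every touched set, and for every touched element take one set containing it. This gives a cover of size at most $k$. ∎

## 6 Attacks on the iterative consensus rules

As in [7], we assume in this section that at least one target set is nonempty and that the goal for each nonempty target set is initially unmet. Our hard instances for the exact and general objectives have both target sets nonempty.

**Theorem 2.** *The problems have the following complexity, where "W" means NP-complete and W[2]-hard with respect to $\ell$.*

| Problem | $f^{\rm IC}$ | $f^{\rm 2IC}$ | $f^{\rm 2LIC}$ | Proof |
|---|---|---|---|---|
| GCAI, all four objectives | W | W | W | Th. 3 |
| CGCDI | W | $O(n^3)$ | $O(n^2)$ | Th. 5, 6 |
| DGCDI, GCDI | W | W | W | Th. 4 |
| CGB, priced or not | W | $O(n^3)$ | $O(n^2)$ | Th. 8, 9 |
| DGB | $O(n)$ | $O(n)$ | $O(n^3)$ | Ob. 3, Th. 9 |
| priced DGB | $O(n)$ | $O(n)$ | W | Ob. 3, Th. 4 |
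| EGB, GB | W | $O(n^3)$ | $O(n^3)$ | Th. 8, 9 |
| priced EGB, GB | W | W | W | Th. 4 |
| CGMB | W | $O(n^3)$ | $O(n^2)$ | Th. 5, 6 |
| priced CGMB | W | NP-complete | NP-complete | Th. 5, 7 |
| DGMB, EGMB, GMB, priced or not | W | W | W | Th. 4 |

The W[2]-hardness in the last row is not claimed in [7]. We begin with an immediate consequence of the definitions.

**Observation 1.** *Suppose that a source exists or that the rule is $f^{\rm 2LIC}$. This holds, in particular, whenever someone is socially qualified. Then everyone who is vetoed neither by themselves nor by a source is socially qualified.*

From now on, we replace each Set Cover instance by two disjoint copies of itself and double $k$. Then $|X|>k+1$. Both $k$ and the minimum size of a cover are even, so *a cover of size at most $k+1$ yields one of size at most $k$*.

Two reductions give each set $F$ a companion $t_F$. There we write
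$$B_x=\{x\}\cup\{F,\,t_F:x\in F\in\mathcal F\}.$$
The last step of the proof of Theorem 1, with $t_F$ counted as $F$, gives the following.

**Observation 2.** *If a set $H$ of individuals meets every $B_x$, then there is a cover of size at most $|H|$.*

Depending on the attack, $H$ will be the set of deleted, bribed or touched individuals. In each case $|H|\le\ell$.

### 6.1 Adding individuals

The first construction follows [7, Theorem 10] and its corollaries.

**Theorem 3.** *For all three rules and all four objectives, GCAI is NP-complete and W[2]-hard with respect to $\ell$.*

**Proof.** Let $T=X\cup\{q\}$, $N=T\cup\mathcal F$ and $\ell=k$. Each set vetoes its elements, each element vetoes $q$, and there are no other vetoes. The initial outcome is $X$.

After adding $\mathcal C\subseteq\mathcal F$, the sources are $\mathcal C$ and the uncovered elements. Thus $Q_1=\{q\}$ if $\mathcal C$ is a cover, and $Q_1=\emptyset$ otherwise. Taking $A^+=\{q\}$ settles the constructive case. Omitting $q$ and taking $A^-=X$ settles the destructive case.

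For the other two objectives, let $A^+=\{q\}$, $A^-=X$ and $\ell=k+1$. Create one more addable individual $p$, who vetoes and is vetoed by exactly the elements. Adding $p$ and a cover $\mathcal C$ gives the rounds $\mathcal C,\{p,q\},\emptyset$.

Conversely, $p$ is never a source. If $q$ is socially qualified, then by Observation 1 so is every element that the added sets leave uncovered. A successful attack therefore adds a cover of size at most $k+1$. ∎

### 6.2 One reduction for deleting, bribery and microbribery

The next construction merges those of [7, Theorems 13, 18 and 24] and their corollaries.

**Theorem 4.** *The following problems are NP-complete and W[2]-hard with respect to $\ell$:*

- *DGCDI, GCDI, DGMB, EGMB, GMB, priced EGB and priced GB, for all three rules;*
- *priced DGB for $f^{\rm 2LIC}$.*

**Proof.** Let $\ell=k+1$ and $N=X\cup\mathcal F\cup D\cup R\cup\{q\}$, where $D=\{t_F:F\in\mathcal F\}$ and $|R|=\ell+1$. Fix $p\in R$. The only vetoes are these:

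- Each $t_F$ vetoes $t_F$ and $F$, and each $F$ vetoes its elements.
- The individual $p$ vetoes $q$.
- The individual $q$ and each element veto one another.

The initial rounds are $R,\ \mathcal F\cup X,\ \emptyset$.

For deletion, let $A^-=X$ and $A^+=\{q\}$. For the other attacks, let $A^-=X\cup D$ and $A^+=N\setminus A^-$. In the destructive problems, drop $A^+$. In priced bribery, the members of $D$ cost 1 and all others cost $\ell+1$.

($\Rightarrow$) Let $\mathcal C$ be a cover of size at most $k$.

- For deletion, remove $p$ and each $t_F$ with $F\in\mathcal C$.
- For microbribery, lift the veto of $p$ on $q$, and of $t_F$ on $F$ for each $F\in\mathcal C$.
- For bribery, let each $t_F$ with $F\in\mathcal C$ veto exactly $t_F$ and $p$.

In each case $\mathcal C\subseteq Q_0$ and $q\in Q_1$, and $Q_0\cup Q_1$ consists of all remaining individuals outside $X\cup D$. Since $q$ vetoes all of $X$ and the members of $D$ veto themselves, $Q_2=\emptyset$. The attack succeeds.

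($\Leftarrow$) Suppose that a successful attack has $H\cap B_x=\emptyset$ for some $x$. Then no vetoer of $x$ is a source:

- Every $F\ni x$ is still vetoed by $t_F$.
- The individual $q$, if present, is still vetoed by an element, because $|X|>\ell$.
- New vetoers of $x$ arise only in bribery. They lie in $D\subseteq A^-$, so they cannot be sources.

Also, $x$ is not among the vetoers of $x$.

In deletion and microbribery, a member of $R\setminus H$ remains a source. In bribery, $A^+\neq\emptyset$ or the rule is $f^{\rm 2LIC}$. So Observation 1 applies and makes $x\in A^-$ socially qualified, a contradiction. By Observation 2, there is a cover of size at most $k+1$. ∎

### 6.3 Constructive deletion and microbribery

For $f^{\rm IC}$ we adapt the chain of pairs from [7, Theorem 11].

**Theorem 5.** *For $f^{\rm IC}$, both CGCDI and CGMB are NP-complete and W[2]-hard with respect to $\ell$.*

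**Proof.** Write $\mathcal F=\{F_1,\dots,F_m\}$. The individuals are the elements of $X$ and the members of the levels
$$L_{2i-2}=\{F_i,t_{F_i}\},\qquad L_{2i-1}=\{s_i\}\qquad(1\le i\le m).$$
With $L_{2m}=\emptyset$, the only qualifications are these:

- Everyone qualifies themselves and $L_0$.
- The members of $L_j$ qualify $L_j\cup L_{j+1}$.
- Each set qualifies its elements, and each element qualifies everyone outside $X$.

Let $A^+=X$ and $\ell=k$.

($\Rightarrow$) Let $\mathcal C\subseteq\mathcal F$. *Disable* each $t_F$ with $F\in\mathcal C$, either by deletion or by a self-veto. Nobody outside $L_0$ is a source: $F_2$ vetoes $s_1$, $F_1$ vetoes all later levels, and the elements veto each other.

By induction, $Q_j$ consists of the members of $L_j$ that are not disabled and, if $j=2i-1$ with $F_i\in\mathcal C$, the elements of $F_i$ not admitted earlier. So exactly the elements covered by $\mathcal C$ are socially qualified. In particular, no element is socially qualified initially, and a cover gives a successful attack.

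($\Leftarrow$) Suppose that a successful attack has $H\cap B_x=\emptyset$ for some $x$. For each $F\ni x$, the individuals $F$ and $t_F$ still qualify themselves and have the same vetoers. Hence any round containing $F$ contains $t_F$.

The other elements still veto $x$, so $x$ is admitted in a round $Q_j$ with $j\ge1$. The round $Q_{j-1}$ is nonempty and all its members qualify $x$, so it contains some $F\ni x$. It then also contains $t_F$, who vetoes $x$, a contradiction. Observation 2 completes the proof. ∎

The algorithms for the 2-stage rules are essentially those of [7, Theorems 12, 21 and 22].

**Theorem 6.** *CGCDI and unpriced CGMB are solvable in time $O(n^3)$ for $f^{\rm 2IC}$ and in time $O(n^2)$ for $f^{\rm 2LIC}$.*

**Proof.** For $f^{\rm 2IC}$, try each individual $a$ as a source of the final profile. For $f^{\rm 2LIC}$, ignore every mention of $a$ below.

*Deletion.* Reject if a member of $A^+$ vetoes themselves. Delete the vetoers of $a$. Then, while some source vetoes a member of $A^+$, delete that source. This is forced, since a source stays a source when others are deleted. Accept if at most $\ell$ individuals were deleted and none of them lies in $A^+\cup\{a\}$. By counting the remaining vetoers of each individual, this takes time $O(n^2)$ for each $a$.

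*Microbribery.* Lift the self-vetoes in $A^+$, the vetoes on $a$, and the vetoes of $a$ on $A^+$. These changes are forced. Call a source $s$ of the resulting profile *bad* if $s$ vetoes some $y\in A^+$.

For each bad $s$, the attacker must add a veto on $s$ or lift a veto cast by $s$, and no change serves two bad sources. One change per bad source also suffices: let $y$ veto $s$. This does no harm, because $y\ne s$ and $y$ is not a source. So the minimum cost is found in time $O(n^2)$ for each $a$. ∎

For priced microbribery, we use the profile of [7, Theorem 23] with simpler prices.

**Theorem 7.** *Priced CGMB is NP-complete for both 2-stage rules.*

**Proof.** Let $((V,E),k)$ be a Vertex Cover instance with $E\neq\emptyset$. Put $N=V\cup E\cup\{r,q\}$, $A^+=E\cup\{q\}$ and $\ell=2|E|+k$. Each vertex vetoes its incident edges, each edge vetoes $q$, and there are no other vetoes. Lifting a veto cast by a vertex costs 1, and a self-veto of a vertex $v$ costs $\deg(v)+1$. Every other change costs $\ell+1$.

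($\Rightarrow$) Let the members of a vertex cover $V'$ veto themselves, and let all other vertices lift their vetoes. This costs $2|E|+|V'|$. The sources are now $r$ and the vertices outside $V'$, and they veto nobody.

($\Leftarrow$) Let $V'$ be the set of vertices who veto themselves after a successful attack. Every other vertex is a source and must have lifted all its vetoes. The cost is thus at least $2|E|+|V'|$, so $|V'|\le k$. An edge with no endpoint in $V'$ would be a source vetoing $q$. Hence $V'$ is a vertex cover. ∎

### 6.4 Bribery

**Remark.** The reductions for $f^{\rm IC}$ in [7, Theorems 14 and 20] can map NO-instances to YES-instances. In the notation used there, each of the following attacks makes everyone socially qualified.

- *One bribe.* Let $a_*^1$ veto exactly the other individuals $a_*^j$. Then $Q_0=\{a_*^1\}$, the other $a_*^j$ form $Q_2$, and everyone else is in $Q_1$.
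- *Three changed entries.* For some $x\in F_1$, let $a_x$ veto $a_*^2$, and let $a_*^2$ and $a_{F_1}^{k+1}$ qualify $a_x$. Then $a_*^2\in Q_1$ and $Q_2=\{a_x\}$, and everyone left is in $Q_3$.

Both statements are nevertheless true. Theorem 5 covers microbribery. For bribery, the difficulty already lies in choosing the new opinions of one individual.

**Theorem 8.** *For $f^{\rm IC}$, the problems CGB, EGB and GB are NP-complete even if $\ell=1$. In particular, they are W[2]-hard with respect to $\ell$.*

**Proof.** Let $(S,E)$ be a Set Splitting instance. We may assume that some $s_0\in S$ lies in no member of $E$. Let $N=S\cup E\cup\{p,z\}$. The only vetoes are these:

- Each $e\in E$ is vetoed by its members and by $p$.
- The individual $p$ is vetoed by $s_0$ and by all of $E$.
- Everyone except $p$ vetoes $z$, and $z$ vetoes everyone except $s_0$.

Let $A^+=S\cup\{p,z\}$, $A^-=E$ and $\ell=1$, dropping $A^-$ for CGB. Initially $Q_0=\{s_0\}$ and $E\subseteq Q_1$, while $z$ is excluded by a self-veto.

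($\Rightarrow$) Given a splitting with $s_0\in S_0$, bribe $z$ to veto exactly $S_1\cup E$. The rounds become $S_0,\ S_1,\ \{p\},\ \{z\},\ \emptyset$.

($\Leftarrow$) The bribed individual must be $z$. Everyone outside $S$ has a vetoer other than $z$, and nobody in $S$ does. Hence $S_0:=Q_0\subseteq S$ and $S_1:=S\setminus S_0\subseteq Q_1$.

The round before $z$ is admitted must be $Q_j=\{p\}$, where $j\ge1$. The round $Q_{j-1}$ contains no vetoer of $p$, so it is a nonempty subset of $S\setminus\{s_0\}$. Since $S\subseteq Q_0\cup Q_1$, we get $j\le2$. If $j=1$, then $S_1=\emptyset$ and $s_0\in Q_0$, a contradiction.

So $Q_1=S_1$ and $Q_2=\{p\}$. Neither round contains a member of $E$, so each $e\in E$ has a vetoer in $S_0$ and one in $S_1$. This is a splitting.

Finally, every problem in NP, including Set Cover, now reduces in polynomial time to instances with $\ell=1$. This gives W[2]-hardness. ∎

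**Observation 3** ([7, Theorem 17]). *For $f^{\rm IC}$ and $f^{\rm 2IC}$, priced DGB is solvable in time $O(n)$.*

**Proof.** One bribe is necessary, and it suffices to let a cheapest individual veto everyone. ∎

It remains to give the other bribery algorithms for the 2-stage rules. For $f^{\rm 2IC}$ we may now assume that $A^+\neq\emptyset$. We first decide whether bribing a *given* set $U$ can succeed.

Let $Z$ be the set of members of $A^+$ who veto themselves. All of them must be bribed. For $U\supseteq Z$, define two sets in terms of the original profile:

- $P$ consists of the individuals with no vetoer outside $U$.
- $Y$ consists of the members of $P\setminus(U\cup A^-)$ who veto nobody in $A^+$.

Call $U'\subseteq U$ *blocking* if $|U'|\ge2$ or $U'\not\subseteq P\cap A^+$. A blocking set can *confine* the sources to any given $K\subseteq P\setminus U'$. To do so, its members veto exactly the individuals outside $K$, except that members of $A^+$ do not veto themselves. Everyone outside $K$ then has a vetoer.

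**Lemma 1.** *Let the rule be $f^{\rm 2LIC}$, or $f^{\rm 2IC}$ with $A^+\ne\emptyset$. Bribing $U\supseteq Z$ can succeed if and only if one of the following holds.*

*(a) The set $U$ is blocking, each member of $A^-\setminus U$ is vetoed by themselves or by a member of $Y$, and, for $f^{\rm 2IC}$, $Y\neq\emptyset$.*

*(b) There is some $u\in(U\cap P)\setminus A^-$ such that $U\setminus\{u\}$ is blocking or $P\cap A^+\subseteq U\cup Y$.*

**Proof.** ($\Rightarrow$) Let $K$ be the set of sources after a successful bribery. Then $U\neq\emptyset$, $K\subseteq P\setminus A^-$ and $K\setminus U\subseteq Y$.

Suppose that $K\cap U=\emptyset$. Then $U$ is blocking, since a sole bribed individual in $P\cap A^+$ would be a source. The rest of (a) follows from $K\subseteq Y$.

Otherwise, pick $u\in K\cap U$. If $U\setminus\{u\}$ is blocking, then (b) holds. If not, it is empty or consists of one member of $P\cap A^+$, who is vetoed neither by $u$ nor by themselves. So $U\subseteq K$, and therefore nobody in $U$ vetoes a member of $A^+$. This gives $P\cap A^+\subseteq K\subseteq U\cup Y$.

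($\Leftarrow$) In case (a), let $U$ confine the sources to $Y$. The sources are then exactly $Y$, and the members of $U\cap A^-$ veto themselves.

In case (b) with $U\setminus\{u\}$ blocking, let this set confine the sources to $\{u\}$, and let $u$ veto exactly $A^-$.

In the remaining case, let all of $U$ veto exactly the individuals outside $A^+\cup\{u\}$. The sources are then $(P\cap A^+)\cup\{u\}\subseteq U\cup Y$. None of them vetoes a member of $A^+$, and $u$ vetoes all of $A^-$. ∎

**Theorem 9.** *For both 2-stage rules, unpriced GB and priced CGB are solvable in time $O(n^3)$. For $f^{\rm 2LIC}$, priced CGB is solvable in time $O(n^2)$.*

**Proof.** As in [7], we guess a source of the final profile. For $a\notin A^-$, let $W_a$ consist of $Z$ and the vetoers of $a$. Let $W_0$ consist of $Z$ and the members of $A^-$ who qualify themselves. A successful attack bribes all of $W_a$ if $a$ ends up as a source, and all of $W_0$ if nobody does.

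The *base sets* are $W_0$ and all sets $W_a$ and $W_a\cup\{a\}$. For each base set $W$, we test the following *candidates* with Lemma 1:

- $W$ itself;
- $W$ together with any one further individual;
- $W$ together with the two cheapest further individuals, if they exist, excluding $a$ when $W$ was formed from $a$.

Let $U$ be an optimal set to bribe. We show that some candidate succeeds at no greater cost.

*Unpriced GB.* Suppose first that the attack leaves no source, so that the rule is $f^{\rm 2LIC}$. If $|U\setminus W_0|\le1$, then $U$ is a candidate. Otherwise, $W_0$ together with any two further individuals satisfies (a).

Now suppose that $a$ ends up as a source. Again we may assume $|U\setminus W_a|\ge2$. The set $W=W_a\cup\{a\}$ satisfies (b) with $u=a$ unless some $s\in A^+\setminus W$ vetoes some $y\in A^+$. In that case $y\neq a$ and $y\ne s$, because $s\notin W_a$. Then $W\cup\{y\}$ satisfies (b), since $y$ has the unbribed vetoer $s$. Both sets are candidates of size at most $|U|$.

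*Priced CGB.* For $f^{\rm 2LIC}$ we have $W_0=Z\subseteq U$, and every superset of $Z$ with at least two members satisfies (a). So the base set $W_0$ alone suffices.

For $f^{\rm 2IC}$, let $a$ be a source of the final profile. Then $W=U\cap(W_a\cup\{a\})$ is a base set. If $|U\setminus W|\ge2$, replace $U\setminus W$ by the two cheapest individuals outside $W\cup\{a\}$. If $a\in W$, then (b) holds. Otherwise $a$ was an unbribed source, so $a\in Y$ and (a) holds.

*Running time.* For a base set $W$, compute in time $O(n^2)$ the sets $P$ and $Y$ and each individual's number of vetoers in $Y$. With these data, Lemma 1 can be checked in time $O(n)$.

Adding $v$ to $W$ enlarges $P$ by the set $P_v$ of individuals whose only vetoer outside $W$ is $v$. It changes $Y$ only within $P_v\cup\{v\}$, so the update takes time $O(n(1+|P_v|))$. The sets $P_v$ are disjoint. Each of the $O(n)$ base sets therefore takes time $O(n^2)$ in total. ∎

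This completes the proof of Theorem 2.

## 7 Conclusion

Protective microbribery is hard because removing one individual can withdraw the support of all elements at once. Recording whom an attack touches proves this in a few lines, and the same argument gives Theorems 4 and 5. Among the hard entries of Theorem 2, we leave the parameterized complexity with respect to $\ell$ open only for priced CGMB under the 2-stage rules.
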